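# Mismatched Gains or Signs Can Stall a Small PCA-Steered Source-Seeking Swarm for Exponentially Long Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the source-seeking strategy of Al-Abri and Zhang, each agent moves along the minor principal axis of the swarm at a speed proportional to its own field reading. Their analysis gives all agents the same gain and the same orientation of that axis, although the strategy enforces neither. We study a planar swarm of small size $\sigma$ in which the agents differ, assuming a complete graph, exact Principal Component Analysis (PCA), an analytic field and no formation term. If the gains take three or more values, however close, then for almost every initial shape every agent stays within $O(\sigma)$ of the starting point for a time $\exp(\kappa/\sigma)$. If three or more agents share a gain but not an orientation, then in a convex field, for almost every shape, the swarm swings along a fixed arc of its initial level curve for a similarly long time. For two arbitrary gain values and closed level curves, we derive the averaged motion and prove the exponential bound under a turning-point condition. By contrast, identical agents facing the source of a convex field reach any given neighborhood of it in a time that stays bounded as $\sigma\to0$.

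## I. Introduction

A team of robots can locate the minimum of an unknown scalar field by comparing readings taken at different places. Many methods make the comparison explicitly, by exchanging readings and forming a gradient or an ascending direction [3], [4]. The Speeding-Up and Slowing-Down strategy [2] makes it through motion: agents travel in a common direction, and differences in their speeds turn the group. Al-Abri and Zhang [1] obtain the common direction from PCA of the relative positions, so that no messages are needed.

In this paper, we ask what such a swarm does when its agents are not identical. The question arises from the construction in [1] for two reasons. First, PCA determines an axis but not its orientation. Each agent inherits the orientation of its own initial estimate, and $M$ independent uniform estimates agree with probability $2^{1-M}$. Second, the strategy cannot tell a difference in the field from a difference between sensors, and real sensors differ persistently [5].

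For source seeking, [2] studies measurement noise. The input-to-state stability results of [1] treat field nonlinearity and mismatch between local frames, with a common gain. The method of [4] tolerates missing and misplaced robots, but shares readings. For a single phototactic robot, [5] shows that a motor bias produces circling. Two-sensor vehicles, which correspond to two-agent swarms, are analyzed in [8], [9].

For formation control, inconsistent measurements are known to cause spurious collective motion [6], and [7] gives a recent general theory. We know of no analysis of unequal gains or orientations for the strategy of [1].

The main difficulty is the length of the time interval. Mismatch makes the swarm gyrate rapidly, and ordinary averaging cannot exclude a slow drift toward the source. We exclude it by combining time-reversal symmetry with the fact that the averaged motion turns back. The tools are classical: a change of time in the style of Levi-Civita, guiding centers [10], Neishtadt's exponential averaging [11], and the periodicity of reversible orbits that meet a symmetry set twice [12]. Reversible approximate equations play a similar role in numerical integration [13].

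All results concern the planar, complete-graph model with exact PCA, an analytic field and no formation term. Our contributions are the following.

1. We reduce the averaged motion of a small mismatched swarm to a pendulum equation with an explicit potential (Lemma 3).
2. With three or more gain values, we prove that a small swarm of almost any shape is pinned for an exponentially long time (Theorem 1).
3. With two gain values and closed regular level curves, we prove that the averaged motion follows the initial level curve. The swarm stays near that curve for an exponentially long time if this motion has two simple turning points (Theorem 2).
4. We verify the turning condition for almost every shape when $M\ge3$ agents differ only in orientation. This holds at every positive level of a convex field, and outside a discrete set of levels for other fields with disc-shaped sublevel sets (Theorem 3).

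Section II formulates the problem and Section III introduces coordinates. Section IV gives the averaged dynamics, which Section V uses to prove confinement. Examples and conclusions follow in Sections VI and VII. The proofs of Lemmas 1–3 are in Section VIII.

## II. Problem Formulation

### A. Preliminaries

Let $r_1,\dots,r_M\in\mathbb R^2$ be the positions, with mean $r_c$, and let
$$C=\sum_i(r_i-r_c)(r_i-r_c)^\top .$$
Write $\lambda^q>\lambda^n$ for the eigenvalues of $C$ and $q,n$ for unit eigenvectors, chosen continuously in time. Let $J$ be the counterclockwise quarter turn.

**Assumption 1.** The graph is complete, PCA is exact at every instant, as in the slow system of [1], and no formation term is used.

**Assumption 2.** The field $z:\mathbb R^2\to[0,\infty)$ is real analytic and vanishes only at the source, which is the origin.

These two assumptions hold throughout. We study
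$$\dot r_i=a_i\,z(r_i)\,n,\qquad i=1,\dots,M, \tag{1}$$
with constant real gains $a_i$. The source-seeking law of [1] is the case $a_i=k_1>0$.

Agent $i$ finds the axis by the Oja flow $d\hat q_i/d\tau=(I-\hat q_i\hat q_i^\top)C\hat q_i$, which converges to $\operatorname{sgn}\langle\hat q_i(0),q\rangle\,q$. Restarting from the previous estimate preserves this sign. An agent with the opposite orientation therefore obeys (1) with $a_i=-k_1$.

The initial positions are
$$r_i(0)=r_*+\sigma\xi_i,\qquad z_*:=z(r_*)>0,\qquad \nabla z(r_*)\ne0,$$
where $\sum_i\xi_i=0$ and $\sum_i\xi_i\xi_i^\top$ has simple largest eigenvalue $1$. Thus $\lambda^q(0)=\sigma^2$. The **shape** is $\xi$ together with the choice of $n(0)$. Let $a_c$ be the mean gain. A shape is **nondegenerate** if
$$\sum_i(a_i-a_c)\langle\xi_i,q(0)\rangle\ne0 .$$
When the gains are not all equal, almost every shape is nondegenerate.

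The next assumption is used only where stated. Convex fields satisfy it with $\zeta_1=\infty$.

**Assumption 3.** There is $\zeta_1>z_*$ such that, for $0<\zeta<\zeta_1$, the set $\{z\le\zeta\}$ is a compact topological disc and $\zeta$ is a regular value of $z$. We write $\Gamma=\{z=z_*\}$.

### B. Problem Statement

**Problem 1.** For fixed unequal gains and small $\sigma$, describe the motion (1) and bound from below the time needed to descend the field.

The constants $K,\kappa>0$, the $O(\cdot)$ terms and the threshold for "small $\sigma$" may depend on the field, the gains, $r_*$ and the shape. They do not depend on $\sigma$ or $t$.

## III. The Guiding-Center Representation

### A. The Regularized Motion

**Lemma 1.** Along $\dot r_i=u_in$, with any speeds $u_i$, we have $\lambda^q\equiv\sigma^2$. The vector $p=\sqrt{\lambda^q-\lambda^n}\,n$ satisfies $C+pp^\top=\sigma^2I$, and in the time $ds=dt/|p|$,
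$$\frac{dr_i}{ds}=u_i\,p,\qquad \frac{dp}{ds}=-\sum_iu_i(r_i-r_c). \tag{2}$$
For the speeds in (1), only a null set of initial states ever reaches $p=0$.

The conservation of $\lambda^q$ for equal gains is due to [1]. System (2) remains analytic where the eigenvalues collide, and we use it to continue (1) through such collisions.

### B. The Regression Coordinates

Suppose the gains are not all equal. With $\mathbf 1=(1,\dots,1)$, put
$$\omega=|a-a_c\mathbf 1|,\qquad \alpha=\frac a\omega,\qquad e=\frac{a-a_c\mathbf 1}{\omega},\qquad w=\frac{\mathbf 1}{M}-\frac{a_c}{\omega}\,e .$$
Then $w\cdot\mathbf 1=e\cdot\alpha=1$ and $w\cdot\alpha=e\cdot\mathbf 1=0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\{\mathbf 1,\alpha\}^\perp$. Regressing position on gain gives
$$r_i=g+\sigma(\alpha_ib+\eta_i),$$
where
$$g=\sum_iw_ir_i,\qquad \sigma b=\sum_ie_ir_i,\qquad \sigma\eta_i=\sum_j\Pi_{ij}r_j .$$
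We call $g$ the **guiding center**. If $a_i=\pm k_1$, it is the midpoint of the centers of the two groups.

Set $v=p/\sigma$ and $S=\sum_i\eta_i\eta_i^\top$. Since $r_i-r_c=\sigma(e_ib+\eta_i)$, Lemma 1 gives
$$Q:=bb^\top+vv^\top+S=I .$$
This constraint defines a compact Stiefel manifold $\Sigma$ in the variables $(\eta,b,v)$. Shapes correspond to its points with $v\neq0$. On $\Sigma$, the function $\ell=\det(b,v)$ satisfies
$$\ell^2=\det(I-S), \tag{3}$$
and a shape is nondegenerate exactly when $\ell\ne0$.

Introduce a phase $\phi$ by $d\phi=\omega z(g)\,ds$, and let $U_i=\alpha_iz(r_i)/z(g)$. With primes denoting $d/d\phi$, system (2) becomes
$$g'=\sigma(w\cdot U)v,\quad \eta_i'=(\Pi U)_iv,\quad b'=(e\cdot U)v,\quad v'=-(e\cdot U)b-\sum_iU_i\eta_i . \tag{4}$$
These equations preserve $Q$, also away from $Q=I$. Since $U$ does not depend on $v$, they are reversed by the involution $R:v\mapsto-v$.

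At $\sigma=0$ we have $U=\alpha$, and (4) reduces to $b'=v$, $v'=-b$, with all other variables at rest. Call this vector field $X_0$ and its $2\pi$-periodic flow $\Theta_\phi$. The maps $\Theta_\phi$ and $R$ are isometries, $R\Theta_\phi=\Theta_{-\phi}R$, and $\ell$ is $\Theta$-invariant.

## IV. The Averaged Dynamics

We use a different scaling in each of two cases.

- **Three or more gain values.** Put $k=1$, $g=r_*+\sigma\gamma$ and $y=(\gamma,\eta,b,v)$. Let $\mathcal K$ be a large closed ball times $\Sigma$.
- **Two gain values, under Assumption 3.** Put $k=2$ and $y=(g,\eta,b,v)$. Let $\mathcal K=\Gamma\times\Sigma$.

In both cases (4) is a vector field $X_\sigma=X_0+\sigma X_1+\cdots$, analytic in $(y,\sigma)$ near $\mathcal K\times\{0\}$. The initial state is $y_*+O(\sigma)$ for a fixed $y_*\in\mathcal K$. We call the components of $y$ other than $b,v$ the **slow variables**.

A bar denotes the mean over $\Theta$, for functions and for vector fields. A vector field $F$ is **admissible** if $R^*F=-F$ and $FQ=0$. The next lemma is Neishtadt's normal form [11], with the symmetries kept track of.

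**Lemma 2.** Let $k=1$, or let $k=2$ and $\overline{X_1}=0$. On a fixed neighborhood of $\mathcal K$, for small $\sigma$, there is a $Q$-preserving analytic change of variables $\mathrm{id}+O(\sigma)$ that takes $X_\sigma$ to
$$X_0+\sigma^k(Z_\sigma+E_\sigma),\qquad |E_\sigma|\le\exp(-\kappa/\sigma).$$
Here $Z_\sigma=Y+O(\sigma)$ in $C^1$, the field $Y$ is independent of $\sigma$, and $Z_\sigma$ and $Y$ are admissible and $\Theta$-invariant.

Moreover, let $\chi,\chi_1,\chi_2$ be analytic functions with $\chi$ invariant under $\Theta$. If $X_\sigma(\chi+\sigma\chi_1)=\sigma^k\chi_2+O(\sigma^{k+1})$, then $Y\chi=\overline{\chi_2}$.

Let $h=\nabla z/z$, $H=\nabla^2z/z$ and $\alpha^2=(\alpha_i^2)_i$. We define a **transport curve** of the slow variables, with parameter $\theta$, starting from their values at $y_*$. For $k=1$ it solves
$$\frac{d\gamma}{d\theta}=(w\cdot\alpha^2)\,Jh(r_*),\qquad \frac{d\eta_i}{d\theta}=\beta_i\,Jh(r_*),\qquad \beta=\Pi\alpha^2 . \tag{5}$$
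For $k=2$, let $\alpha_\pm$ be the two values of $\alpha_i$ and put $\nu=-\alpha_+\alpha_-$. The curve then solves
$$\frac{dg}{d\theta}=\nu Jh(g),\qquad \frac{d\eta_i}{d\theta}=J\big(\alpha_i^2H(g)+\nu\,h(g)h(g)^\top\big)\eta_i . \tag{6}$$
Its first component, denoted $\hat g(\theta)$, stays on $\Gamma$. In either case, let $D(\theta)=\det(I-S(\theta))$ along the transport curve.

**Lemma 3.** If $k=2$, then $\overline{X_1}=0$. In both cases, the slow variables on the orbit of $dy/d\tau=Y(y)$ through $y_*$ follow the transport curve, with $\theta(0)=0$ and
$$\frac{d\theta}{d\tau}=\frac\ell2,\qquad \frac{d\ell}{d\tau}=\frac{D'(\theta)}4,\qquad \ell^2=D(\theta). \tag{7}$$

Thus $\theta$ moves like a particle in the potential $-D/8$. Transport deforms the swarm, while $\lambda^q$ cannot change. When the deformation brings an eigenvalue of $S$ to $1$ transversally, the drift reverses.

We also need the physical time. By definition,
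$$dt=\frac{\sigma|v|}{\omega z(g)}\,d\phi .$$
Over a phase interval of length $2\pi$, the pair $(b,v)$ follows $\Theta$ up to $O(\sigma)$. If $z(g)=z_*+O(\sigma)$, that interval therefore lasts
$$\frac{\sigma\,(P+O(\sigma))}{\omega z_*}, \tag{8}$$
where $P$ is the perimeter of the ellipse whose squared semi-axes are the eigenvalues of $I-S$.

For a nondegenerate shape, $P>0$ along the whole averaged orbit. Indeed, $I-S=0$ would give $D=D'=0$. This is an equilibrium of (7), which cannot be reached from $\ell(0)\ne0$.

## V. Confinement Analysis

### A. Equal Gains

We first record the behavior that mismatch destroys.

**Proposition 1.** Let $z$ be convex, $a_i=k_1>0$ and $\langle r_*,n(0)\rangle<0$. For every neighborhood of the source there is a time $t_0$ such that, for all small $\sigma$, the swarm enters that neighborhood by time $t_0$.

*Proof.* Write $r_i=r_c+\sigma x_i$ and $p=\sigma v$, and use the time $k_1\sigma s$, which is at least $k_1t$. With $z_a$ the mean reading, (2) becomes
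$$r_c'=z_av,\qquad x_i'=\frac{z(r_i)-z_a}{\sigma}\,v,\qquad v'=-\sum_i\frac{z(r_i)-z_a}{\sigma}\,x_i .$$
This system is analytic at $\sigma=0$. Since $\sum_i x_ix_i^\top=I-vv^\top$, its limit satisfies $r_c'=zv$ and $v'=-(I-vv^\top)\nabla z$. For two agents this is the ray equation of [8].

In the limit, put $W=\langle r_c,v\rangle/z$. Convexity gives $z\le\langle r_c,\nabla z\rangle$, so
$$W'=|v|^2-\langle r_c,\nabla z\rangle/z\le0 .$$
Hence $(|r_c|^2/2)'=z^2W\le z^2W(0)$ with $W(0)<0$, and $r_c\to0$. Continuous dependence on $\sigma$ over a bounded interval gives the claim. ∎

### B. Unequal Gains and Arbitrary Size

**Proposition 2.** Suppose the gains are not all equal, no agent starts at the source, and $\|\nabla^2z\|\le L$ on the convex hull of the swarm during $[0,t]$. Then $\Lambda=\sum_iw_i\log z(r_i)$ satisfies
$$|\Lambda(t)-\Lambda(0)|\le L\sigma t\sum_i|w_ia_i| .$$

*Proof.* The readings remain positive by uniqueness of solutions. Since $\sum_i w_ia_i=0$,
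$$\dot\Lambda=\sum_iw_ia_i\,\langle\nabla z(r_i)-\nabla z(r_c),n\rangle .$$
Finally, $|r_i-r_c|\le\sigma$ by Lemma 1. ∎

On compact sets away from the source, $\Lambda=\log z(g)+O(\sigma^2)$. Under Assumption 3, any mismatch therefore makes a fixed change of level take a time at least of order $1/\sigma$. We now improve this to an exponential bound.

### C. Confinement by Turning Points

Call the shape **turning** if $D(0)>0$, the function $D$ has a zero on each side of $0$, and the nearest zeros $\theta_-<0<\theta_+$ are simple. For $k=1$, we choose the ball in $\mathcal K$ to contain the corresponding part of the transport curve.

**Lemma 4.** Let the shape be turning and $\sigma$ small. For $0\le t\le\exp(\kappa/\sigma)$, the slow variables stay within $K\sigma$ of the part of the transport curve with $\theta\in[\theta_-,\theta_+]$. They come within $K\sigma$ of every point of this part during each subinterval of length $K\sigma^{1-k}$.

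*Proof.* Use the coordinates of Lemma 2 and the time $\tau=\sigma^k\phi$. Measure distance modulo rotation, by $\operatorname{dist}(y,\tilde y)=\min_\phi|y-\Theta_\phi\tilde y|$.

*Step 1: nearby orbits of $Z_\sigma$ turn twice.* By (7), $\theta(\tau)$ is periodic with range $[\theta_-,\theta_+]$, and $\ell$ changes sign at each endpoint. Choose $\tau_1<0<\tau_2$ at which $\ell$, on the $Y$-orbit of $y_*$, has the sign opposite to $\ell(y_*)$. Then $\tau_0=2(\tau_2-\tau_1)$ exceeds the period of $\theta$.

By continuous dependence, there is $\delta>0$ such that the following holds for small $\sigma$. Every $Z_\sigma$-orbit $y(\tau)$ in $\{Q=I\}$ with $\operatorname{dist}(y(0),y_*)\le\delta$ exists for $|\tau|\le2\tau_0$ and has zeros of $\ell$ at some $\tau_-\in(\tau_1,0)$ and $\tau_+\in(0,\tau_2)$. Since $\ell(y_*)\ne0$, the difference $\tau_+-\tau_-$ has a positive lower bound independent of $\sigma$.

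*Step 2: these orbits close exactly.* When $\ell=0$, we can write $b=b_0u$ and $v=v_0u$ for a unit vector $u$. The flow $\Theta$ rotates the pair $(b_0,v_0)$, while $R$ reflects it. Hence $Ry(\tau_\pm)=\Theta_{\phi_\pm}y(\tau_\pm)$ for some angles $\phi_\pm$.

Both $Ry(2\tau_\pm-\tau)$ and $\Theta_{\phi_\pm}y(\tau)$ are orbits of $Z_\sigma$, and they agree at $\tau_\pm$. They therefore coincide. Composing the two identities gives
$$y(\tau+\Delta)=\Theta_{\phi_--\phi_+}\,y(\tau),\qquad \Delta=2(\tau_+-\tau_-)\le\tau_0 . \tag{9}$$

*Step 3: the true orbit almost closes.* In the frame rotating with $\Theta_\phi$, the true motion solves $dy/d\tau=Z_\sigma(y)$ with a forcing of size at most $\exp(-\kappa/\sigma)$. Let $y_0$ be its initial state, so $\operatorname{dist}(y_0,y_*)=O(\sigma)$. Given $y_j$, let $y_{j+1}$ be the true state after the time $\Delta$ belonging to the $Z_\sigma$-orbit of $y_j$.

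By (9) and Gronwall's inequality,
$$\operatorname{dist}(y_{j+1},y_j)\le K\exp(-\kappa/\sigma)$$
as long as $\operatorname{dist}(y_j,y_*)\le\delta$. Induction gives $\operatorname{dist}(y_j,y_*)=O(\sigma)$ uniformly for $j\le\exp(\kappa/2\sigma)$.

For a time $\tau_0$ after each $y_j$, Gronwall's inequality keeps the motion within $O(\sigma)$ of the $Y$-orbit of $y_*$, modulo rotation. These stretches cover the motion, and each contains a full period of $\theta$. Undoing the change of variables adds an error $O(\sigma)$.

*Step 4: physical time.* The perimeter $P$ in (8) is bounded above and below on the periodic averaged orbit. Each $\Delta$ therefore lasts a physical time of exact order $\sigma^{1-k}$. Decreasing $\kappa$ completes the proof. ∎

### D. Three or More Gains

**Theorem 1.** Suppose the gains take at least three distinct values and the shape is nondegenerate. Then, for all small $\sigma$,
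$$|r_i(t)-r_*|\le K\sigma\qquad\text{for all } i \text{ and } 0\le t\le\exp(\kappa/\sigma).$$

*Proof.* The vectors $\mathbf 1,\alpha,\alpha^2$ are independent by the Vandermonde determinant, so $\beta\ne0$. Let $N=\nabla z(r_*)/|\nabla z(r_*)|$. Let $\eta^N,\eta^T\in\mathbb R^M$ list the components of the $\eta_i(0)$ along $N$ and $JN$, and put $\tilde\beta=|h(r_*)|\beta$. By (5),
$$D(\theta)=(1-|\eta^N|^2)\big(1-|\eta^T+\theta\tilde\beta|^2\big)-\big(\eta^N\cdot(\eta^T+\theta\tilde\beta)\big)^2 .$$
Nondegeneracy gives $D(0)>0$. Since $I-S(0)=bb^\top+vv^\top$ is then positive definite, $|\eta^N|<1$.

Thus $D$ is a quadratic with negative leading coefficient and $D(0)>0$, so the shape is turning. Lemma 4 bounds $\gamma$, and $r_i-r_*=\sigma(\gamma+\alpha_ib+\eta_i)$. ∎

The same argument covers nonlinear sensors.

**Corollary 1.** Let $\dot r_i=f_i(z(r_i))\,n$, with each $f_i$ analytic near $z_*$. Suppose $\mathbf 1$, $(f_i(z_*))_i$ and $(f_i(z_*)f_i'(z_*))_i$ are linearly independent. Then the conclusion of Theorem 1 holds for every shape that is nondegenerate for $a_i=f_i(z_*)/z_*$.

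*Proof.* System (4) holds with $U_i=f_i(z(r_i))/(\omega z(g))$. In the scaling $k=1$, its zeroth-order term is still $X_0$. The part of the first-order term of $U_i$ that depends on $b$ is $\alpha_if_i'(z_*)\langle h(r_*),b\rangle/\omega$, and only this part contributes to (5). So $\alpha^2$ is replaced there by $(\alpha_if_i'(z_*)/\omega)_i$. The hypothesis again gives $\beta\ne0$. ∎

### E. Two Gains

**Theorem 2.** Suppose Assumption 3 holds, the gains take exactly two values, and the shape is nondegenerate.

(a) For each fixed $\tau_0>0$,
$$r_i=\hat g\big(\theta(\sigma^2\phi)\big)+O(\sigma)\qquad\text{for }0\le\phi\le\tau_0/\sigma^2,$$
where $\theta$ solves (7). This phase interval lasts a physical time of exact order $1/\sigma$.

(b) If the shape is turning and $\sigma$ is small, then all agents stay within $K\sigma$ of the arc $\hat g([\theta_-,\theta_+])\subset\Gamma$ for $0\le t\le\exp(\kappa/\sigma)$. They pass within $K\sigma$ of each point of this arc in every subinterval of length $K/\sigma$.

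*Proof.* Part (a) follows from Lemmas 2 and 3, Gronwall's inequality on $[0,\tau_0]$, and (8). Part (b) is Lemma 4. In both parts we use $r_i-g=O(\sigma)$. ∎

### F. Opposite Orientations

**Theorem 3.** Suppose Assumption 3 holds, $M\ge3$, and $a_i=\pm k_1$ with both signs present. There is a discrete set $\mathcal E\subset(0,\zeta_1)$, depending only on $z$ and empty if $z$ is convex, such that almost every shape is turning whenever $z_*\notin\mathcal E$. For these shapes Theorem 2(b) holds, with an arc of positive length.

*Proof.* Here $\alpha_i^2=\nu>0$ for all $i$. Let $\Phi_u$ be the area-preserving flow of $V=zJ\nabla z$. Since $V=z^2Jh$ and $DV=z^2J(H+hh^\top)$, the solution of (6) is
$$\hat g(\theta)=\Phi_u(r_*),\qquad \eta_i(\theta)=D\Phi_u(r_*)\,\eta_i(0),\qquad u=\nu\theta/z_*^2 .$$
In particular $\det S$ is constant, and
$$D(\theta)=1-\operatorname{tr}S(\theta)+\det S(0). \tag{10}$$

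*The period varies with the level.* Let $A(\zeta)$ be the area of $\{z\le\zeta\}$. By the coarea formula, $\Phi$ has period
$$\mathcal T(\zeta)=A'(\zeta)/\zeta$$
on $\{z=\zeta\}$, and this period is analytic in $\zeta$. Put $\mathcal E=\{\mathcal T'=0\}$.

Near the source $z(r)=O(|r|^2)$, so $A(\zeta)/\zeta$ is bounded below as $\zeta\to0$. Also $A(0+)=0$. If $\mathcal T$ were constant, $A$ would be a multiple of $\zeta^2$, which is impossible. So $\mathcal E$ is discrete.

If $z$ is convex, then $B=\sqrt A$ is concave by the Brunn–Minkowski inequality, with $B(0)=0$ and $B'>0$. Since $B(\zeta)/\zeta\to\infty$ as $\zeta\to0$, concavity gives $\zeta B'<B$. From $\mathcal T=2B'B/\zeta$ we obtain
$$\mathcal T'=\frac{2B''B}{\zeta}+\frac{2B'(\zeta B'-B)}{\zeta^2}<0 .$$

*Zeros exist.* Differentiating $\Phi_{m\mathcal T(z(r))}(r)=r$, for an integer $m$, gives
$$D\Phi_{m\mathcal T(z_*)}(r_*)\,\eta_i=\eta_i-m\,\mathcal T'(z_*)\,\langle\nabla z(r_*),\eta_i\rangle\,V(r_*).$$
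Since $\Pi$ has rank $M-2\ge1$, for almost every shape some $\langle\nabla z(r_*),\eta_i(0)\rangle$ is nonzero. If $z_*\notin\mathcal E$, then $\operatorname{tr}S$ is unbounded in both directions of $\theta$. By (10), $D$ has a zero on each side of $0$.

*Zeros are simple.* Replacing $\eta(0)$ by $\varrho\,\eta(0)$ changes (10) to
$$1-\varrho^2\operatorname{tr}S(\theta)+\varrho^4\det S(0).$$
A multiple zero must occur at a critical point of $\operatorname{tr}S(\theta)$. This analytic function has countably many critical values, and each permits at most two values $\varrho>0$. By polar integration, the exceptional $\eta(0)$ form a null set.

Finally, the polar decomposition $(b\ \ v)=(I-S)^{1/2}O$ identifies the nondegenerate shapes with $\{\eta:S\prec I\}\times O(2)$. The exceptional shapes are therefore null. The arc has positive length because $\nu>0$. ∎

**Corollary 2.** Let $z$ be convex and $M\ge3$. Suppose the agents use the same gain and initialize their Oja flows independently and uniformly on the circle. For almost every shape and all small $\sigma$, with probability at least $1-2^{1-M}$, all agents remain within $K\sigma$ of $\Gamma$ until time $\exp(\kappa/\sigma)$.

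*Proof.* The orientations are independent fair signs. Apply Theorem 3 to each of the finitely many mixed sign patterns. ∎

## VI. Examples

We evaluate the results in the test field $z=|r|^2$ of [1]. No simulations are reported.

### A. Three Gains

If $r_i(t)$ solves (1) in this field, so does $Lr_i(Lt)$. Theorem 1 therefore also describes a swarm of fixed size and nondegenerate shape that starts at a large distance $L$ along a fixed ray. With three distinct gains, it stays within a bounded distance of its starting point for a time exponential in $L$.

### B. Opposite Orientations

The flow $\Phi_u$ rotates the circle through $r$ by the angle $\psi=2|r|^2u$. Write $S(0)$ in the radial and tangential directions $N,T$. Then (10) becomes
$$D=D(0)-4S_{NT}\,\psi-4S_{NN}\,\psi^2 .$$
Every nondegenerate shape with $S_{NN}>0$ is turning. For three agents, $S$ has rank one, and the swarm swings through the total angle
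$$\psi_+-\psi_-=\sqrt{\frac{1-S_{NN}}{S_{NN}}}=\sqrt{\frac{2\sigma^2}{d^2}-1}.$$
Here $d=\sigma|\langle\xi_1-\xi_2,N\rangle|$ is the initial radial separation of the two agents that agree.

### C. A Case Without Turning Points

For two general gains, view (6) in the frame rotating with $\hat g$. The matrix acting on $\eta_i$ is the constant
$$2|r_*|^{-2}\,J\operatorname{diag}(\alpha_i^2+\nu,\ \alpha_i^2-\nu).$$
It is elliptic for the group with the larger $|a_i|$. Suppose the other group is a single agent with nonzero gain and $S(0)$ is small. Then $D$ never vanishes, and the averaged swarm circles the source. The same is true for $M=2$ with distinct nonzero gains, where $D\equiv1$. In these cases we have proved only Proposition 2 and Theorem 2(a), not an exponential bound.

## VII. Conclusion

For a small swarm with exact PCA on a complete graph, agreement on an axis is not enough for source seeking. Three distinct gains pin almost every shape for an exponentially long time. In a convex field, one reversed agent among three or more makes almost every shape patrol an arc of its level curve for a similarly long time. These results do not contradict the theorems of [1]. They show that the common gain and orientation assumed there are essential.

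We have not estimated how the threshold on $\sigma$ depends on the size of the mismatch. Because the axis turns at a rate of order $1/\sigma$, the effect of finite perception speed also needs separate study. Incomplete graphs, the circulating two-gain regime and confinement for infinite time remain open.

## VIII. Proofs of the Averaged Dynamics

### Proof of Lemma 1

Let $m=\sum_iu_i(r_i-r_c)$. Then $\dot C=nm^\top+mn^\top$, so $\dot\lambda^q=q^\top\dot Cq=0$. The identity $C+pp^\top=\sigma^2I$ is the spectral decomposition of $C$.

Differentiating this identity gives $px^\top+xp^\top=0$, where $x=\dot p+m/|p|$. Since $p\ne0$, we get $x=0$, which is (2). Conversely, (2) preserves $C+pp^\top$. Hence $p/|p|$ is a minor eigenvector whenever $p\ne0$.

The states with a given $\sigma$ form the product of $\mathbb R^2$ and a Stiefel manifold of dimension $2M-3$. The subset $p=0$ has codimension two, and is empty if $M=2$. The orbits of the analytic flow (2) through this subset therefore form a null set. ∎

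### Proof of Lemma 2

Let $\|\cdot\|_\rho$ be the supremum norm on the complex $\rho$-neighborhood of $\mathcal K$. This neighborhood is invariant under $\Theta$ and $R$.

*One step.* Consider $X_0+Z+F$, where $Z$ and $F$ are admissible and $Z$ is $\Theta$-invariant. Put
$$W=\frac1{2\pi}\int_0^{2\pi}(\phi-\pi)\,\Theta_\phi^*F\,d\phi .$$
Integration by parts gives $[X_0,W]=F-\overline F$. Also $\|W\|_\rho\le\frac\pi2\|F\|_\rho$ and $WQ=0$. The substitution $\phi\mapsto2\pi-\phi$ shows that $R^*W=W$ and that $\overline F$ is admissible.

The flow $\Psi_\epsilon$ of $W$ thus commutes with $R$ and preserves $Q$. From $\frac d{d\epsilon}\Psi_\epsilon^*G=\Psi_\epsilon^*[W,G]$ we obtain
$$\Psi_1^*(X_0+Z+F)=X_0+(Z+\overline F)+F^+,$$
$$F^+=\int_0^1\Psi_\epsilon^*\big[W,\ Z+F-(1-\epsilon)(F-\overline F)\big]\,d\epsilon .$$
The remainder $F^+$ is admissible. If $\|F\|_\rho\le\delta/2$, Cauchy's estimates give
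$$\|F^+\|_{\rho-2\delta}\le K_0\,\delta^{-1}\|F\|_\rho\big(\|Z\|_\rho+\|F\|_\rho\big), \tag{11}$$
with an absolute constant $K_0$.

*Iteration.* Start from $Z=0$ and $F=X_\sigma-X_0$. Make $k$ steps with a small fixed $\delta$. These steps are analytic in $\sigma$. Using $\overline{X_1}=0$ when $k=2$, they yield
$$Z=\sigma^kY+O(\sigma^{k+1}),\qquad F=O(\sigma^{k+1}).$$

Continue with $\delta=K_1\sigma$, where $K_1$ is a large constant. As long as $\|Z\|+\|F\|=O(\sigma)$, estimate (11) halves $\|F\|$ at each step. The total change in $Z$ is a geometric sum of size $O(\sigma^{k+1})$, so this condition persists.

We can make a number of steps proportional to $1/\sigma$ while losing at most half of the complex neighborhood. The final remainder is exponentially small. The transformations after the first $k$ move points by $O(\sigma^{k+1})$ in total. Cauchy's estimate gives the $C^1$ bound.

*Identification of $Y$.* After the first $k$ steps, $\chi+\sigma\chi_1$ becomes $\chi+\sigma\tilde\chi$, with $\tilde\chi$ bounded in $C^1$. The hypothesis then reads
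$$\sigma X_0\tilde\chi+\sigma^kY\chi=\sigma^k\chi_2+O(\sigma^{k+1}).$$
Averaging over $\Theta$ removes the first term and leaves the invariant function $Y\chi$ unchanged. Divide by $\sigma^k$ and let $\sigma\to0$. ∎

### Proof of Lemma 3

With $x_i=\alpha_ib+\eta_i$, Taylor expansion at $g$ gives
$$U_i=\alpha_i\Big(1+\sigma\langle h,x_i\rangle+\tfrac12\sigma^2x_i^\top Hx_i\Big)+O(\sigma^3).$$
The required means are
$$\overline b=\overline v=0,\qquad \overline{vb^\top}=\tfrac12(vb^\top-bv^\top)=\tfrac\ell2J,\qquad \overline{bv^\top}=-\tfrac\ell2J .$$

*Three or more gains.* The first-order terms of $\gamma'$ and $\eta_i'$ in (4) are linear combinations of the vectors $\alpha_j\langle h(r_*),x_j\rangle v$. These have means $\frac\ell2\alpha_j^2Jh(r_*)$. By Lemma 2 with $\chi_1=0$, the slow components of $Y$ equal $\ell/2$ times the right side of (5).

*Two gains.* Put $\mu=\alpha_++\alpha_-$, so that $\alpha_i^2=\mu\alpha_i+\nu$. Then $w\cdot\alpha^2=\nu$ and $e\cdot\alpha^2=\mu$. The projection $\Pi$ subtracts the mean of each group, and the $\eta_i$ sum to zero in each group. System (4) becomes
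$$
\begin{aligned}
g'&=\sigma^2\nu\langle h,b\rangle v+O(\sigma^3),\\
\eta_i'&=\sigma\alpha_i\langle h,\eta_i\rangle v+\sigma^2\big(\alpha_i^2\,b^\top H\eta_i+c_i\big)v+O(\sigma^3),\\
b'&=v+\sigma\mu\langle h,b\rangle v+O(\sigma^2),\\
v'&=-b-\sigma\Big(\mu\langle h,b\rangle b+\sum_i\alpha_i\langle h,\eta_i\rangle\eta_i\Big)+O(\sigma^2),
\end{aligned}
$$
where $c_i$ depends only on $g$ and $\eta$.

The map $\Theta_\pi$ changes the signs of $b$ and $v$. Inspection gives $\Theta_\pi^*X_1=-X_1$, so $\overline{X_1}=0$. The first equation and Lemma 2 then give $Yg=\frac\ell2\nu Jh$.

For $\eta_i$, apply Lemma 2 to $\tilde\eta_i=\eta_i-\sigma\alpha_i\langle h(g),\eta_i\rangle b$. Its derivative is
$$\tilde\eta_i'=\sigma^2\Big[\big(\alpha_i^2b^\top H\eta_i+c_i\big)v-\alpha_i^2\langle h,\eta_i\rangle\langle h,v\rangle b-\mu\alpha_i\langle h,\eta_i\rangle\langle h,b\rangle v\Big]+O(\sigma^3).$$
Taking means gives
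$$Y\eta_i=\tfrac\ell2J\big(\alpha_i^2H+(\alpha_i^2-\mu\alpha_i)hh^\top\big)\eta_i .$$
Since $\alpha_i^2-\mu\alpha_i=\nu$, the slow components of $Y$ equal $\ell/2$ times the right side of (6).

*The pendulum equation.* In both cases, the slow variables follow the transport curve with $d\theta/d\tau=\ell/2$. Since $YQ=0$, we may apply $Y$ to (3):
$$2\ell\,Y\ell=\tfrac\ell2\,\partial_\theta\det(I-S),$$
where $\partial_\theta$ is the derivative along the transport field.

The set $\ell\ne0$ is dense in $\Sigma$. To see this, write $(b\ \ v)=(I-S)^{1/2}O$ with $O$ orthogonal, and shrink $\eta$ slightly while keeping $O$ fixed. Hence $Y\ell=\frac14\partial_\theta\det(I-S)$ throughout $\Sigma$ by continuity. This proves (7). ∎

## References

[1] S. Al-Abri and F. Zhang, "A distributed active perception strategy for source seeking and level curve tracking," arXiv:2102.01856, 2021.

[2] W. Wu and F. Zhang, "A speeding-up and slowing-down strategy for distributed source seeking with robustness analysis," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016.

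[3] P. Ögren, E. Fiorelli, and N. E. Leonard, "Cooperative control of mobile sensor networks: Adaptive gradient climbing in a distributed environment," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] A. Acuaviva, J. Bautista, W. Yao, J. Jimenez, and H. Garcia de Marina, "Resilient source seeking with robot swarms," arXiv:2309.02937, 2023.

[5] M. Raoufi, P. Romanczuk, and H. Hamann, "Individuality in swarm robots with the case study of Kilobots: Noise, bug, or feature?" arXiv:2305.16063, 2023.

[6] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[8] W. H. Reinhardt and M. Z. Miskin, "Artificial spacetimes for reactive control of resource-limited robots," arXiv:2503.13355, 2025.

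[9] I. Rañó, "A model and formal analysis of Braitenberg vehicles 2 and 3," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2012, pp. 910–915.

[10] T. G. Northrop, *The Adiabatic Motion of Charged Particles*. Interscience, 1963.

[11] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984.

[12] J. S. W. Lamb and J. A. G. Roberts, "Time-reversal symmetry in dynamical systems: A survey," *Physica D*, vol. 112, 1998.

[13] E. Hairer and D. Stoffer, "Reversible long-term integration with variable stepsizes," *SIAM J. Sci. Comput.*, vol. 18, 1997.
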